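# Sharp conditions on the penalties in Dual SDDP for multistage linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual SDDP with penalizations, due to Guigues, Shapiro and Cheng, computes deterministic upper bounds on the optimal value of a Multistage Stochastic Linear Program (MSLP). Their convergence theorem allows every nondecreasing sequence of penalties tending to infinity. We show that the theorem is false in this generality: for every geometrically growing sequence there is a deterministic problem with complete recourse on which the method fails.

We then identify penalties that do work. If $\gamma_k$ is the largest penalty at iteration $k$ and $m$ is the dimension of the dual state, the error is almost surely $O(k^{-1}\log^{m+1}(k+\gamma_k))$. All data may be random, and neither the primal nor the dual needs Relatively Complete Recourse (RCR). For scalar penalties with mildly regular growth, convergence is guaranteed on all problems if and only if $\liminf_k \log\log\gamma_k/\log k=0$. For general scalar penalties, finite convergence is guaranteed if and only if they are constant over arbitrarily long stretches.

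Finally, we give a variant that needs no bounds on the multipliers or on the cost-to-go functions. Its upper bounds are valid for every MSLP on a finite scenario tree, and almost surely become exact whenever the optimal value is finite.

**Key words.** Stochastic optimization, Dual SDDP, exact penalty, rate of convergence.

## 1. Introduction

Stochastic Dual Dynamic Programming (SDDP) [11] bounds the optimal value of an MSLP from below. Deterministic upper bounds can be obtained from inner approximations [12] or by running SDDP on a dual problem. The second approach was introduced in [10] and extended to risk-averse problems in [2]. One obstacle is that the dual often lacks RCR, which calls for feasibility cuts, as in [5], or for penalties.

Guigues, Shapiro and Cheng [6] penalize the dual constraints, with penalties that increase along the iterations. Their Theorem 4.3 (we follow the arXiv version) assumes stagewise independence and RCR for the primal. It states that the upper bounds converge almost surely to the optimal value whenever the penalties are nondecreasing and tend to infinity. The proof invokes the argument of [13], which relies on there being finitely many possible cuts. That finiteness is lost when the penalties keep changing.

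Other analyses do not settle the matter. The convergence theory of [4] and the complexity bounds of [3, 8, 14] use cuts with uniformly bounded slopes, and the dimension-free bounds of [1] need strong convexity. For random sampling, Leclère [9] recently proved a bound of order $T(LD)^d\varepsilon^{-d-1}$ on the number of iterations with error above $\varepsilon$ per stage. Here $T$ is the horizon, $L$ bounds the slopes, and $D$ and $d$ are the diameter and dimension of the state space. In Dual SDDP the slopes grow like the largest penalty $\gamma_k$, so such a bound is informative only if $\gamma_k=o(k^{1/d})$. Zhang and Sun [15] handle an unknown Lipschitz constant by increasing its estimate and solving the problem again.

We study the method of [6] with penalties that change during the run, and obtain the following results.

**A rate that is polylogarithmic in the penalties.** We prove the error bound $O(k^{-1}\log^{m+1}(k+\gamma_k))$ on any finite scenario tree, without RCR (Theorem 3.2). If the penalties are held constant over longer and longer stretches, they may grow at any speed. The method then reaches the optimal value and an optimal dual policy in finitely many iterations (Theorem 3.3).

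**Dual SDDP without a priori bounds.** The method of [6] needs boxes known to contain an optimal dual solution, and upper bounds on the cost-to-go functions. We remove both requirements by storing one more coefficient per cut (Theorem 3.4).

**Sharpness.** Theorem 4.1 is a counterexample to [6, Theorem 4.3] for every geometrically growing sequence of penalties, whichever optimal solutions the subproblem solver returns. Theorem 4.2 gives necessary and sufficient conditions on the penalties. For example, $\gamma_k=2^{\lfloor\sqrt k\rfloor}$ always yields the exact value, while $\gamma_k=2^{\sqrt k}$ can yield a wrong limit.

Our proofs count saturated regions of the state space, an idea due to Lan [8], and propagate relative errors through the stages, as is done in approximation schemes for dynamic programs [7]. We replace the balls of [8] by dyadic cells in barycentric coordinates, whose number is polylogarithmic in the slopes. The price is that our constants, unlike those of [9], depend on the size of the scenario tree.

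Section 2 introduces the penalized dual. Section 3 describes the method and states the convergence results, and Section 4 shows that they are sharp. All proofs are given in the Appendix.

## 2. The penalized dual of a multistage linear stochastic program

### 2.1. The dual problem

Consider a finite scenario tree with root $r$ at stage 1 and leaves at stage $T\ge2$. Node $n$ has probability $P_n>0$ and children $C(n)$, with conditional probabilities $p_j=P_j/P_n$. Put $p_*=\min_nP_n$. The primal problem is

$$
\vartheta=\min_{x\ge0}\Big\{\sum_nP_nc_n^\top x_n:\ A_rx_r=b_r,\ \ B_jx_n+A_jx_j=b_j\ \text{ for all } n \text{ and } j\in C(n)\Big\},\tag{2.1}
$$

where $b_n\in\mathbb R^{m_t}$ at stage $t$. Let $m=\max_{t<T}m_t\ge 1$. The dual problem is

$$
\max_\pi\Big\{\sum_nP_nb_n^\top\pi_n:\ A_n^\top\pi_n+\sum_{j\in C(n)}p_jB_j^\top\pi_j\le c_n\ \text{ for all }n\Big\}.\tag{2.2}
$$

For a nonleaf node $n$, let $V_n(\pi_n)$ be the supremum of the conditional expected reward over the strict descendants of $n$, subject to the constraints at $n$ and below. For $n$ at stage $t$, this function is denoted $V_{t+1}$ in [6]. Except in Section 3.3, we assume that the inputs of the method of [6] are available.

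**(A)** The value $\vartheta$ is finite. We are given bounded boxes containing the components $\pi_n^*$ of an optimal solution of (2.2), and affine functions $V_n^0\ge V_n$ for the nonleaf nodes.

We write $\Pi_n$ for the box of node $n$, intersected with $\{\pi:A_n^\top\pi\le c_n\}$ if $n$ is a leaf.

### 2.2. Penalized Dynamic Programming equations

A *penalty* $v$ consists of positive vectors $v_n$ for the nonleaf nodes; in [6] they depend only on the stage. Put

$$
\zeta_n=\Big(A_n^\top\pi_n+\sum_{j\in C(n)}p_jB_j^\top\pi_j-c_n\Big)_+,\qquad
J^v(\pi)=\sum_nP_nb_n^\top\pi_n-\sum_{n\text{ nonleaf}}P_nv_n^\top\zeta_n .
$$

For a family $F=(F_j)$ of finite concave polyhedral functions, define

$$
\mathcal B_n^vF(\pi_n)=\max_{\pi_j\in\Pi_j,\ j\in C(n)}\ \sum_{j\in C(n)}p_j\big[b_j^\top\pi_j+F_j(\pi_j)\big]-v_n^\top\zeta_n.\tag{2.3}
$$

This function is finite, concave and polyhedral on the whole space. It is nondecreasing in $F$ and nonincreasing in $v$.

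The functions $V_n^0$ need not majorize the penalized cost-to-go functions. We therefore work with $W_n^v=0$ at the leaves and

$$
W_n^v=\min\{V_n^0,\ \mathcal B_n^vW^v\},\qquad w(v)=\max_{\pi\in\Pi_r}\ b_r^\top\pi+W_r^v(\pi).\tag{2.4}
$$

Call $v$ *exact* if some optimal solution $x^*$ of (2.1) satisfies $v_n>x_n^*$ componentwise at all nonleaf nodes. The next lemma is a version of [6, Lemma 6.1].

**Lemma 2.1.** *Under (A), $w(v)\ge\vartheta$ for every penalty $v$. If $v$ is exact, then $w(v)=\vartheta$, and every $\pi\in\prod_n\Pi_n$ with $J^v(\pi)\ge\vartheta$ is an optimal solution of (2.2).*

## 3. Dual SDDP

### 3.1. Dual SDDP with penalizations

Fix a deterministic, componentwise nondecreasing sequence of penalties $v^k$, and let $\gamma_k$ be the largest component of $v^k$. The method of [6] reads as follows.

**Initialization.** Start from the models $V_n^0$, with $k=1$. The models at the leaves are always zero.

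**Step 1: forward pass.** Compute a solution $\pi_r^k$ of

$$
\vartheta^{k-1}=\max_{\pi\in\Pi_r}\ b_r^\top\pi+V_r^{k-1}(\pi).\tag{3.1}
$$

At the current node $n$, compute a maximizer $(\pi_j^k)_{j\in C(n)}$ in $\mathcal B_n^{v^k}V^{k-1}(\pi_n^k)$. Move to a child drawn independently with probabilities $p_j$. Stop on reaching stage $T-1$.

**Step 2: backward pass.** Go through the visited nodes $n$ in reverse order. At each one, compute an affine function $\ell\ge\mathcal B_n^{v^k}V^k$ with equality at $\pi_n^k$, and put $V_n^k=\min\{V_n^{k-1},\ell\}$. Models that receive no cut are unchanged. Increase $k$ and return to Step 1.

The admissible cuts $\ell$ are exactly those given by optimal multipliers of the linear program (2.3). A cut may also be added at any node $n'$ of the same stage such that $W_{n'}^v=W_n^v$ for all $v$. This covers the sharing of cuts under stagewise independence in [6].

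Optimal solutions are selected by an arbitrary deterministic rule that depends only on what has been computed and sampled so far. Hence, at the start of iteration $k$, we can define $\pi_n^k$ at *every* node, as the point the forward pass would produce on reaching $n$. At the leaves we fix any maximizer in (2.3). We call $\pi^k$ the policy of iteration $k$.

**Proposition 3.1.** *Under (A), we have $W_n^v\le V_n^k\le V_n^{k-1}$ for all $v\ge v^k$. In particular, $\vartheta^k$ is nonincreasing and $\vartheta^k\ge\vartheta$.*

### 3.2. Convergence of the upper bounds

Our main result requires that some $v^{k_0}$ be exact. This is automatic when all components of $v^k$ tend to infinity.

**Theorem 3.2.** *Let (A) hold and let $v^{k_0}$ be exact. There is a constant $C$, depending only on the problem, the inputs in (A) and $v^1$, such that for all $k>2k_0$,*

$$
\mathbb P\Big(\vartheta^k-\vartheta>C\,\frac{\log^{m+1}(k+\gamma_k)}{k}\Big)\le\frac1{k^2}.
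$$

*Consequently, $\vartheta^k-\vartheta=O(k^{-1}\log^{m+1}(k+\gamma_k))$ almost surely. In particular, $\vartheta^k\to\vartheta$ almost surely if*

$$
\liminf_{k\to\infty}\ k^{-1/(m+1)}\log(1+\gamma_k)=0.\tag{3.2}
$$

A *plateau* is a finite set of consecutive iterations on which $v^k$ is constant. With long plateaus, no growth condition is needed.

**Theorem 3.3.** *Let (A) hold. There is a number $L_0$, depending only on the tree and the dimensions of the data, with the following property. On a plateau with an exact penalty, let $X$ count the iterations $k$ for which $\vartheta^{k-1}\neq\vartheta$ or $\pi^k$ is not an optimal solution of (2.2). Then*

$$
\mathbb P(X\ge s)\le2^{L_0}e^{-p_*s/2}\qquad\text{for all }s\ge0 .
$$

*If there are arbitrarily long plateaus with exact penalties, then almost surely $\vartheta^k=\vartheta$ for all large $k$.*

Thus any nondecreasing sequence tending to infinity can be made safe by using $v^{\lfloor\sqrt k\rfloor^2}$ at iteration $k$. The method then also produces an optimal dual solution, which the sensitivity formulas of [6, Section 3] require.

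### 3.3. Dual SDDP without a priori bounds

We now drop (A) and allow $\vartheta\in[-\infty,+\infty]$. Append a last stage with zero data, so that all the original constraints are penalized. Take $\Pi_n=\{\pi:\|\pi\|_\infty\le D\}$, and treat the radius $D\ge0$ as an additional state variable that stays constant along the tree. The initial models are

$$
V_n^0(\pi,D)=\kappa_nD,\qquad \kappa_n=\sum_{j\in C(n)}p_j(\|b_j\|_1+\kappa_j),
$$

with $\kappa_n=0$ at the leaves.

Let $\gamma_k\uparrow\infty$ be a positive sequence with arbitrarily long plateaus. Iteration $k$ is run with $D=\gamma_k$ and $v^k=\gamma_k\mathbf e$, where $\mathbf e$ is the vector of ones. The pair $(\pi_n,D)$ enters the linear program (2.3) only through its right-hand side. Its optimal multipliers therefore give a cut that is affine in $(\pi_n,D)$ and valid for all $D\ge0$. Cuts may be shared between nodes whose functions (2.4) agree for all $v$ and $D$.

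In the same way, the multipliers of (3.1) give an affine function

$$
D\mapsto\vartheta^{k-1}+\psi_k(D-\gamma_k)\tag{3.3}
$$

that majorizes the value of (3.1) for every radius $D\ge0$. As in the big-$M$ method, we accept a bound only when the artificial constraints do not contribute to it:

$$
U^k=\min\{\vartheta^{i-1}:\ i\le k,\ \psi_i=0\},\qquad\min\emptyset=+\infty .
$$

**Theorem 3.4.** *For every problem (2.1), we have $U^k\ge\vartheta$ for all $k$ and all samples, and $U^k\to\vartheta$ almost surely. If $\vartheta$ is finite, then almost surely $U^k=\vartheta$ for all large $k$.*

## 4. Sharpness of the conditions on the penalties

We return to the method of Section 3.1 and take $v^k=\gamma_k\mathbf e$, with $\gamma_k$ nondecreasing and unbounded. Call an instance *regular* if it is deterministic, satisfies (A), and its primal has complete recourse and a strictly positive feasible solution. Regular instances satisfy all the assumptions of [6, Section 4.1].

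### 4.1. Geometric growth

**Theorem 4.1.** *Suppose that $\gamma_{k+1}\ge\alpha\gamma_k$ for all $k$, where $\alpha>1$, and let $(\alpha-1)(T-3)>2$. There is a regular instance with $T$ stages and $m=3$ on which $\vartheta^k>\vartheta+1$ for all $k$, under every selection rule.*

In this instance every trial point is slightly infeasible. There, the newest cut is so much lower than the older ones that the backward pass uses it alone. The resulting first-stage cut removes the trial point but does not improve the model at any feasible point.

Geometric penalties are proposed in [6, Section 5.3], with $\alpha=1.3$ in the experiments; for that ratio, $T=10$ suffices in Theorem 4.1. The experiments themselves cap the penalties, so Theorem 3.3 covers them provided the cap is exact.

### 4.2. Necessary and sufficient conditions

We say that $(\gamma_k)$ *guarantees* a property if the property holds almost surely for every instance satisfying (A) and every selection rule.

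**Theorem 4.2.**

*(a) The sequence $(\gamma_k)$ guarantees that $\vartheta^k=\vartheta$ for all large $k$ if and only if it has arbitrarily long plateaus.*

*(b) Suppose that, for some integers $q,c\ge1$,*

$$
\gamma_{k+q}\ge\big(1+(k+1)^{-c}\big)\gamma_k\quad\text{for all }k\ge1.\tag{4.1}
$$

*Then $(\gamma_k)$ guarantees that $\vartheta^k\to\vartheta$ if and only if*

$$
\liminf_{k\to\infty}\frac{\log\log\gamma_k}{\log k}=0.\tag{4.2}
$$

*In both parts, when the condition fails, the property fails on a regular instance with three stages. For $\gamma_k=\exp(k^a)$ with $a>0$, convergence fails on such an instance with $m=4H+2$, for any integer $H>1/a$.*

Hence, in dimension $m\ge6$, the penalties $\exp(k^a)$ give convergence if $a<1/(m+1)$ and can fail if $a>1/\lfloor(m-2)/4\rfloor$. The critical exponent is of order $1/m$; we do not determine its exact value. Unlike Theorem 4.1, the negative parts of Theorem 4.2 use the freedom, allowed in [6], to return any optimal solution of a subproblem, basic or not.

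## 5. Appendix

**Proof of Lemma 2.1.** Let $R_n$ be the conditional expected reward of $\pi^*$ strictly below $n$. At nonleaf nodes, $R_n\le V_n(\pi_n^*)\le V_n^0(\pi_n^*)$. Since $\pi^*$ pays no penalty, backward induction in (2.4) gives $W_n^v(\pi_n^*)\ge R_n$. Hence $w(v)\ge\vartheta$.

Now let $v$ be exact and $\pi\in\prod_n\Pi_n$. Substituting the primal equations satisfied by $x^*$, we get

$$
\sum_nP_nb_n^\top\pi_n=\sum_nP_n(x_n^*)^\top\Big(A_n^\top\pi_n+\sum_{j\in C(n)}p_jB_j^\top\pi_j\Big)\le\vartheta+\sum_{n\text{ nonleaf}}P_n(x_n^*)^\top\zeta_n .
$$

Therefore $J^v(\pi)\le\vartheta-\sum_{n\text{ nonleaf}} P_n(v_n-x_n^*)^\top\zeta_n\le\vartheta$. If $J^v(\pi)\ge\vartheta$, all the $\zeta_n$ vanish, so $\pi$ is feasible and optimal. Finally, deleting $V_n^0$ from (2.4) gives the Dynamic Programming equations for maximizing $J^v$ over $\prod_n\Pi_n$. Thus $w(v)\le\vartheta$. $\square$

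**Proof of Proposition 3.1.** We have $V_n^0\ge W_n^v$. By induction on the iterations and backward induction on the stages, every cut computed at an iteration $i\le k$ satisfies

$$
\ell\ge\mathcal B_n^{v^i}V^i\ge\mathcal B_n^vW^v\ge W_n^v .
$$

This gives the first claim. The second follows from Lemma 2.1. $\square$

The convergence theorems rest on two lemmas, for which we introduce some notation. Fix $K\ge1$ such that $|b_n^\top\pi|\le K$ and $|V_n^0(\pi)|\le K$ on $\Pi_n$ for all $n$. Put $K_t=2K(T-t)$. Given a penalty $v$ with largest component $\gamma$, define

$$
G_n=K_t-W_n^v\qquad\text{for } n \text{ at stage } t .
$$

Then $G_n=0$ at the leaves. There is a constant $C_0$, independent of $v$, such that with $\Lambda=C_0(1+\gamma)$,

$$
1\le G_n\le\Lambda\quad\text{and}\quad0\le\ell-W_n^v\le\Lambda\qquad\text{on }\Pi_n\tag{5.1}
$$

for every nonleaf node $n$ and every cut $\ell$ computed at $n$ with a penalty $v^k\le v$. Indeed, $W_n^v\le V_n^0\le K$ on $\Pi_n$. The boxes are bounded, so backward induction gives $W_n^v\ge-O(1+\gamma)$ on $\Pi_n$. Finally, $\ell(\pi_n^k)\le2K$, and the slope of $\ell$ is at most the Lipschitz constant of (2.3), which is $O(\gamma)$.

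**Lemma 5.1.** *Fix a penalty $v$, a nonleaf node $n$ and $\varepsilon\in[0,1]$. There is a finite partition of $\Pi_n$ into cells with the following properties. Let $f$ be an affine function minus $W_n^v$, with $0\le f\le\Lambda$ on $\Pi_n$, and let $\pi,\pi'$ lie in the same cell.*

*(i) If $\varepsilon>0$, then $f(\pi')\le2f(\pi)+\varepsilon$. There are at most $S(1+\log(\Lambda/\varepsilon))^m$ cells.*

*(ii) If $\varepsilon=0$, then $f(\pi)=0$ implies $f(\pi')=0$. There are at most $S$ cells.*

*The constant $S$ depends only on the tree and the dimensions of the data.*

**Proof.** In this proof, "bounded" means bounded in terms of the tree and the dimensions only. The hypograph of $W_n^v$ is a projection of a polyhedron with a bounded number of variables and inequalities. By Fourier–Motzkin elimination, $W_n^v$ is a minimum of a bounded number of affine functions. The part of $\Pi_n$ where one of them attains the minimum is a polytope with a bounded number of vertices. By Carathéodory's theorem, $\Pi_n$ is therefore the union of a bounded number $S'$ of simplices on which $W_n^v$ is affine, each with at most $m+1$ vertices.

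Assign each $\pi\in\Pi_n$ to one simplex containing it. Let $\lambda_0,\dots,\lambda_m$ be its barycentric coordinates, padded with zeros if necessary. Then $f(\pi)=\sum_i\lambda_if_i$, where the values $f_i$ at the vertices lie in $[0,\Lambda]$.

For (ii), a cell consists of the points with the same simplex and the same set $\{i:\lambda_i>0\}$. The claim follows, and there are at most $2^{m+1}S'$ cells.

For (i), let $N=\lceil\log_2((m+1)\Lambda/\varepsilon)\rceil$. Define the level of $\lambda_i$ as $\min\{N,\lfloor\log_2(1/\lambda_i)\rfloor\}$, with level $N$ if $\lambda_i=0$. A cell consists of the points with the same simplex and the same levels. Within a cell we have $\lambda_i'\le2\lambda_i+2^{-N}$, so

$$
f(\pi')\le2f(\pi)+(m+1)\Lambda2^{-N}\le2f(\pi)+\varepsilon .
$$

Some coordinate is at least $1/(m+1)$, and its level is at most $m$. Hence there are at most $S'(m+1)^2(N+1)^m$ cells. $\square$

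Now let $I$ be a deterministic finite set of consecutive iterations, and let $v$ be the penalty of the last one. Suppose that

$$
v^k\ge(1-\varepsilon)v\quad\text{for all }k\in I,\qquad\text{where }0\le\varepsilon\le7^{-T}.\tag{5.2}
$$

Put $\delta_t=7^{T-t}\varepsilon$. A node $n$ of stage $t$ is *accurate* at iteration $k\in I$ if

$$
V_n^{k-1}(\pi_n^k)-W_n^v(\pi_n^k)\le\delta_tG_n(\pi_n^k),
$$

or equivalently if $K_t-V_n^{k-1}(\pi_n^k)\ge(1-\delta_t)G_n(\pi_n^k)$. Leaves are always accurate. An iteration is *good* if all nodes are accurate, and *bad* otherwise.

**Lemma 5.2.** *Assume (5.2), and let $L$ be the total number of cells in Lemma 5.1 over all nonleaf nodes. The probability that $I$ contains at least $s$ bad iterations is at most $2^Le^{-p_*s/2}$.*

**Proof.** At a bad iteration, some inaccurate node has only accurate children. Call an iteration a *success* if its forward pass visits such a node. Given the previous iterations, a bad iteration is a success with probability at least $p_*$.

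Consider a success at iteration $k$, at a node $n$ of stage $t$. Write $\pi=\pi_n^k$ and $\delta=\delta_{t+1}\ge\varepsilon$. Since $n$ is inaccurate, $W_n^v(\pi)<V_n^{k-1}(\pi)\le V_n^0(\pi)$. Hence $W_n^v(\pi)=\mathcal B_n^vW^v(\pi)$.

Let $\ell$ be the new cut, and let $\zeta_n$ be the violation in the forward pass. Since $V^k\le V^{k-1}$,

$$
\begin{aligned}
K_t-\ell(\pi)&\ge K_t-\mathcal B_n^{v^k}V^{k-1}(\pi)\\
&=\sum_{j\in C(n)}p_j\big[(2K-b_j^\top\pi_j^k)+K_{t+1}-V_j^{k-1}(\pi_j^k)\big]+(v_n^k)^\top\zeta_n\\
&\ge(1-\delta)\Big(\sum_{j\in C(n)}p_j\big[(2K-b_j^\top\pi_j^k)+G_j(\pi_j^k)\big]+v_n^\top\zeta_n\Big)\\
&\ge(1-\delta)\big(K_t-\mathcal B_n^vW^v(\pi)\big)=(1-\delta)G_n(\pi).
\end{aligned}
$$

The third line uses $2K-b_j^\top\pi_j^k\ge0$, the accuracy of the children, and (5.2). Thus $f=\ell-W_n^v$ satisfies $f(\pi)\le\delta G_n(\pi)$.

Let $\pi'$ lie in the cell of $\pi$. By (5.1), Lemma 5.1 applies to both $f$ and $G_n$. If $\varepsilon=0$, then $f(\pi')=0$. If $\varepsilon>0$, then, since $G_n\ge1$,

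$$
f(\pi')\le2\delta G_n(\pi)+\varepsilon\le2\delta\big(2G_n(\pi')+\varepsilon\big)+\varepsilon\le7\delta G_n(\pi')=\delta_tG_n(\pi').
$$

In both cases, $n$ is accurate at every later iteration of $I$ at which its trial point lies in this cell. Each cell therefore accounts for at most one success, and $I$ contains at most $L$ successes.

Let $X_k$ and $Y_k$ be the indicators that iteration $k$ is bad and that it is a success. The variable $X_k$ is determined by the previous iterations. Given these, the expectation of $2^{-Y_k}$ is at most $1-p_*X_k/2\le e^{-p_*X_k/2}$. Successive conditioning gives

$$
\mathbb E\prod_{k\in I}2^{-Y_k}e^{p_*X_k/2}\le1 .
$$

Since $\sum_kY_k\le L$, Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.2.** First consider a set $I$ satisfying (5.2) with $v$ exact, and a good iteration $i\in I$. The accuracy of the root and Lemma 2.1 give

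$$
2KT-\vartheta^{i-1}\ge(1-\delta_1)\big[2K-b_r^\top\pi_r^i+G_r(\pi_r^i)\big]\ge(1-\delta_1)(2KT-\vartheta).
$$

Since $\vartheta\ge-KT$, it follows that

$$
\vartheta^{i-1}-\vartheta\le3KT\,7^T\varepsilon.\tag{5.3}
$$

Now fix $k>2k_0$ and put $\lambda=\log(k+\gamma_k)\ge1$. Let $\varphi(i)$ be the sum of the logarithms of the components of $v^i$. Then $\varphi(k)-\varphi(1)\le C_1\lambda$ for a constant $C_1\ge1$. By Lemma 5.1, there is a constant $C_2$ such that $L\le C_2\lambda^m$ whenever $v\le v^k$ and $1/k\le\varepsilon\le1$. Set

$$
s=\lceil2(C_2+2)\lambda^m/p_*\rceil,\qquad\varepsilon=4C_1\lambda s/k\ \ge\ 1/k .
$$

As $\varepsilon=O(\lambda^{m+1}/k)$, it suffices to show that $\vartheta^k-\vartheta\le3KT\,7^T\varepsilon$ with probability at least $1-k^{-2}$.

If $\varepsilon>7^{-T}$, this holds surely, because $\vartheta^k\le2K$. Otherwise $s\le k/4$, so $(k/2,k]$ contains at least $k/(4s)$ disjoint sets of $s$ consecutive iterations. On one of them, say $I$, the function $\varphi$ increases by at most $\varepsilon$. Every component of the penalty then grows by a factor of at most $e^\varepsilon$ on $I$. Hence (5.2) holds, and $v$ is exact since $k/2>k_0$.

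By Lemma 5.2, the probability that all iterations of $I$ are bad is at most

$$
2^{C_2\lambda^m}e^{-(C_2+2)\lambda^m}\le e^{-2\lambda}\le k^{-2}.
$$

Outside this event, (5.3) and the monotonicity of $\vartheta^k$ give the required bound. The almost sure rate follows from the Borel–Cantelli lemma. Under (3.2) the bound tends to zero along a subsequence, which suffices by monotonicity. $\square$

**Proof of Theorem 3.3.** Apply Lemma 5.2 to the plateau, with $\varepsilon=0$. By Lemma 5.1(ii), $L$ is at most a number $L_0$ of the required kind. At a good iteration $k$, we have $V_n^{k-1}(\pi_n^k)=W_n^v(\pi_n^k)$ for all $n$. At the root this gives $\vartheta^{k-1}\le w(v)=\vartheta$, so $\vartheta^{k-1}=\vartheta$.

Let $J_n$ be the conditional expected reward of $\pi^k$ strictly below $n$, minus its conditional expected penalties at $n$ and below. We claim that $J_n\ge V_n^{k-1}(\pi_n^k)$. This holds at the leaves. If it holds at the children of $n$, then

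$$
J_n\ge\mathcal B_n^vV^{k-1}(\pi_n^k)\ge\mathcal B_n^vW^v(\pi_n^k)\ge W_n^v(\pi_n^k)=V_n^{k-1}(\pi_n^k).
$$

Hence $J^v(\pi^k)\ge\vartheta^{k-1}=\vartheta$, and $\pi^k$ is optimal by Lemma 2.1. Thus $X$ counts only bad iterations, which proves the tail bound. Letting the length of the plateau tend to infinity proves the last statement. $\square$

**Proof of Theorem 3.4.** Write $W_n^\gamma(\cdot,D)$ and $w(\gamma,D)$ for the quantities (2.4) with penalty $\gamma\mathbf e$ and radius $D$. By the definition of $\kappa_n$, the minimum in (2.4) is always attained by its second term. Hence

$$
w(\gamma,D)=\max\{J^{\gamma\mathbf e}(\pi):\|\pi\|_\infty\le D\}.
$$

Maximizing $J^{\gamma\mathbf e}$ without boxes is a feasible linear program in $\pi$ and the slack variables $\zeta$. Its dual is (2.1) with the additional constraints $x\le\gamma\mathbf e$. Let $\vartheta(\gamma)\ge\vartheta$ be the value of that problem. Then $\sup_Dw(\gamma,D)=\vartheta(\gamma)$.

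The induction of Proposition 3.1 gives $V_n^{k-1}(\cdot,D)\ge W_n^{\gamma_k}(\cdot,D)$ for all $D\ge0$. Therefore

$$
\vartheta^{k-1}+\psi_k(D-\gamma_k)\ge w(\gamma_k,D)\qquad\text{for all }D\ge0.\tag{5.4}
$$

If $\psi_k=0$, this yields $\vartheta^{k-1}\ge\vartheta(\gamma_k)\ge\vartheta$. So $U^k\ge\vartheta$ always, which also settles the case $\vartheta=+\infty$.

Let $\vartheta<+\infty$. Then $\vartheta(\gamma)$ is finite for large $\gamma$ and decreases to $\vartheta$. If $\vartheta$ is finite, it equals $\vartheta$ for large $\gamma$. The feasible set of the linear program in $(\pi,\zeta)$ does not depend on $\gamma$, and its optimal set is a face. Choose one point in each of the finitely many nonempty faces. This gives $D^*$ such that $w(\gamma,D)=\vartheta(\gamma)$ whenever $D\ge D^*$ and $\vartheta(\gamma)$ is finite.

Consider a plateau with value $\gamma>D^*$ and $\vartheta(\gamma)$ finite, and restrict all models to $D=\gamma$. On this plateau the boxes are fixed, the models lie between $W_n^\gamma$ and $V_n^0$, and they are updated as in Section 3.1. The proof of Lemma 5.2 uses nothing else, so it applies with $\varepsilon=0$ and with $L$ bounded independently of $\gamma$.

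At a good iteration $k$, we have $\vartheta^{k-1}\le w(\gamma,\gamma)=\vartheta(\gamma)$. By (5.4), the affine function (3.3) is at least $\vartheta(\gamma)$ on $[D^*,\infty)$. It thus attains its minimum over this interval at the interior point $\gamma$. Hence $\psi_k=0$ and $U^k\le\vartheta(\gamma)$. Since there are arbitrarily long plateaus, good iterations occur almost surely for arbitrarily large $\gamma$. The remaining claims follow. $\square$

We specify the instances of Section 4 through their duals. Each has optimal value zero, attained at $\pi=0$. To make such an instance regular, add the dual constraints $\pm\pi_n\le\Gamma\mathbf e$, with $\Gamma$ larger than all the box bounds. This appends the columns $[I,-I]$ to each $A_n$, which gives complete recourse and a strictly positive feasible solution. The new constraints are slack on a neighborhood of the boxes, so they change neither the trial points nor the admissible cuts, and we omit them below. Nodes are identified with stages.

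**Proof of Theorem 4.1.** Multiplying all dual constraints by a constant amounts to rescaling the penalties. We may therefore assume that $\gamma_0:=\gamma_1/\alpha>1$.

The variables of stage $t$ are $\eta_t$ (for $1\le t<T$), $u_t$ (for $2\le t<T$) and $y_t$ (for $3\le t\le T$). The dual problem is

$$
\begin{array}{ll}
\max&\eta_1+\sum_{t=3}^Ty_t\\
\text{s.t.}&2\eta_t-2\eta_{t+1}\le0\quad(1\le t\le T-2),\qquad\eta_{T-1}\le0,\\
&y_{t+1}+u_t\le0,\quad y_{t+1}-u_t\le0\quad(2\le t\le T-1).
\end{array}
$$

Clearly $\vartheta=0$. With $E=(T-3)/\gamma_0$, the boxes are $|\eta_1|\le E$, $|\eta_t|\le2E$ for $t\ge2$, $|u_t|\le1$ and $|y_t|\le2$. The initial functions are

$$
V_1^0=1,\qquad V_t^0=T-1-t+u_t-\gamma_0\eta_t\quad(2\le t<T).
$$

They are valid. Indeed, $V_1\le0$, and for $t\ge2$ we have $V_t\le-|u_t|$, with $V_t=-\infty$ when $\eta_t>0$.

We show by induction that iteration $k$ produces the cuts

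$$
T-2-\gamma_k\eta_1\ \text{ at stage }1,\qquad T-1-t\pm u_t-\gamma_k\eta_t\ \text{ at stages }2\le t<T,\tag{5.5}
$$

with signs depending on $t$ and $k$. For $t\ge2$, the function $V_t^0$ has this form with $k=0$.

*Forward pass.* The first stage maximizes $\eta_1+\min\{1,\min_{1\le i<k}(T-2-\gamma_i\eta_1)\}$ over $[-E,E]$. Since $\gamma_{k-1}>1$, its unique solution and its value are

$$
\eta=(T-3)/\gamma_{k-1},\qquad\vartheta^{k-1}=1+\eta.\tag{5.6}
$$

The later models decrease in $\eta_{t+1}$ with slopes in $[-\gamma_k,-\gamma_0]$. Taking $\eta_{t+1}<\eta_t$ costs $2\gamma_k$ per unit. Hence, in both passes, every maximizer has $\eta_{t+1}=\eta_t$ whenever $|\eta_t|<2E$. All trial points therefore have $\eta_t=\eta>0$.

At $u_t=0$, the function with index $k-1$ is the only one attaining the minimum in $V_t^{k-1}$, and its slope in $u_t$ is $\pm1$. So $u_t=0$ is not optimal, and every trial point has $u_t\ne0$.

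*Backward pass.* For $t\ge2$ and $|u_t|<2$, maximizing over $y_{t+1}$ contributes $-|u_t|$, because $\gamma_k>1$. At stage $T-1$, the function (2.3) therefore equals $-|u_{T-1}|-\gamma_k\eta_{T-1}$ near the trial point. It is affine there, so the cut is unique and has the form (5.5).

Suppose that (5.5) holds at stage $t+1$. We have

$$
(\gamma_k-\gamma_{k-1})\eta\ge(\alpha-1)(T-3)>2 .
$$

So for $\eta_{t+1}$ near $\eta$ and all $u_{t+1}\in[-1,1]$, the new cut lies below all earlier ones. Maximizing it over $u_{t+1}$ adds 1 to its intercept. Near the trial point, (2.3) thus equals $T-1-t-|u_t|-\gamma_k\eta_t$, without the term $|u_t|$ if $t=1$. This proves (5.5).

The theorem now follows from (5.6). $\square$

Theorem 4.2 is based on the following construction. Suppose that, for an integer $q\ge1$ and a nonincreasing sequence $(\varepsilon_k)_{k\ge-1}$ in $(0,1)$,

$$
\gamma_{k-q}\le(1-\varepsilon_k)\gamma_k\qquad\text{for all }k>q.\tag{5.7}
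$$

Let $R\ge q+2$ be even and let $H\ge1$. Split $\mathbb R^{RH}$ into $R$ blocks of size $H$, indexed modulo $R$. All congruences below are modulo $R$.

The variables are $(y,\eta)\in\mathbb R^{RH}\times\mathbb R$ at stage 1 and $(u,s,\eta')\in\mathbb R^{RH}\times\mathbb R^2$ at stage 2. Stage 3 has zero data. We maximize $\beta\eta$, where $\beta\ge0$, subject to

$$
u-y\le0,\quad\eta-\eta'\le0\quad\text{(node 1)},\qquad-u\le0,\quad\pm s\le0,\quad\eta'\le0\quad\text{(node 2)}.
$$

Again $\vartheta=0$. Each variable has the box $[-1,1]$ unless stated otherwise.

Put $\gamma_0=\gamma_1$ and $\sigma_j=(-1)^j$. Given vectors $\omega_j\in[0,1]^{RH}$ supported on block $j$, define

$$
g_j(u,s,\eta')=\gamma_j(\sigma_js-\eta'+\omega_j^\top u)\quad(j\ge0),\qquad
\ell_j(y,\eta)=h_j\big[(\omega_j+\omega_{j-1})^\top y-2\eta\big]\quad(j\ge1),
$$

where $h_j=(1/\gamma_j+1/\gamma_{j-1})^{-1}\ge\gamma_{j-1}/2$. The initial functions are a constant $V_1^0=M\ge0$ and $V_2^0=g_0$. They are valid because $V_1,V_2\le0$, and $g_0\ge0$ wherever $V_2$ is finite.

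**Lemma 5.3.** *Suppose that each iteration $j<k$ produced the cuts $\ell_j$ and $g_j$. Suppose that the first-stage solution $(y,\eta)$ of iteration $k$ lies in $[0,1]^{RH}\times(0,1]$ and satisfies:*

*(i) $y$ vanishes on block $k$;*

*(ii) $\omega_{k-1}^\top y<\varepsilon_{k-1}\eta$;*

*(iii) $\omega_j^\top y\ge\eta$ whenever $0\le j\le k-2$ and $j\not\equiv k$.*

*Then optimal solutions can be selected so that iteration $k$ produces $\ell_k$ and $g_k$.*

**Proof.** For $j\le k$ and all values of the variables,

$$
g_j(u,s,\eta')-\gamma_k\big[\mathbf e^\top(u-y)_++(\eta-\eta')_+\big]\le g_j(y,s,\eta).\tag{5.8}
$$

In both passes we may therefore take $(u,\eta')=(y,\eta)$, and only $s$ remains to be chosen.

*Forward pass.* At $s=0$, condition (ii) gives $g_{k-1}<-(1-\varepsilon_{k-1})\gamma_{k-1}\eta$. Consider $j\le k-2$. If $j\not\equiv k$, then $g_j\ge0$ by (iii). If $j\equiv k$, then $\max\{j,1\}\le k-1-q$, so (i) and (5.7) give

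$$
g_j=-\gamma_j\eta\ge-(1-\varepsilon_{k-1})\gamma_{k-1}\eta .
$$

Thus $g_{k-1}$ alone attains the minimum at $s=0$, and every maximizer has $\sigma_{k-1}s>0$.

*Cut at node 2.* Here (2.3) equals $-\gamma_k\big[|s|+(\eta')_++\mathbf e^\top(-u)_+\big]$, which is everywhere at most $g_k$. Equality holds at the trial point, because $\sigma_ks=-|s|$, $\eta>0$, $y\ge0$ and $\omega_k^\top y=0$. So $g_k$ is an admissible cut.

*Cut at node 1.* For every $s$, the function $\ell_k(y,\eta)$ is the convex combination of $g_k(y,s,\eta)$ and $g_{k-1}(y,s,\eta)$ with weights $h_k/\gamma_k$ and $h_k/\gamma_{k-1}$. By (5.8), $\ell_k$ majorizes (2.3) everywhere. To check equality at the trial point, take $s=\sigma_k\bar s$, where

$$
\bar s=\frac{(\gamma_k-\gamma_{k-1})\eta+\gamma_{k-1}\omega_{k-1}^\top y}{\gamma_k+\gamma_{k-1}}\in[0,\eta].
$$

At this point, $g_k=g_{k-1}=\ell_k(y,\eta)$. Let $j\le k-2$. If $\sigma_j=\sigma_k$, then $g_j\ge\gamma_j(\bar s-\eta)\ge\gamma_k(\bar s-\eta)=g_k$. Otherwise $j\not\equiv k$, since $R$ is even, and (iii) and (ii) give $g_j\ge-\gamma_j\bar s\ge-\gamma_{k-1}\bar s\ge g_{k-1}$. Hence $\min_{j\le k}g_j=\ell_k(y,\eta)$, and $\ell_k$ is admissible. $\square$

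**Proof of Theorem 4.2.** Sufficiency follows from Theorems 3.3 and 3.2, since (4.2) implies (3.2) for every $m$. We prove necessity.

*(a)* If all plateaus have length at most $q$, then $\gamma_{k-q}<\gamma_k$ for $k>q$. So (5.7) holds for some sequence $(\varepsilon_k)$.

Take $H=1$, $M=0$ and $\beta=\gamma_1/2$. Put $z_{-1}=1$ and $z_j=\varepsilon_jz_{j-1}/4$, and let the nonzero entry of $\omega_j$ be $z_j$. Let $y^k$ equal 0 on block $k$ and 1 elsewhere. Put $\eta^k=(z_{k-1}+z_{k-2})/2$, and give $\eta$ the box $[-\eta^1,\eta^1]$. The pair $(y^k,\eta^k)$ satisfies (i)–(iii), since

$$
z_{k-1}=\varepsilon_{k-1}z_{k-2}/4<\varepsilon_{k-1}\eta^k\qquad\text{and}\qquad z_j\ge z_{k-2}\ge\eta^k\ \text{ for }j\le k-2 .
$$

We check that this pair solves the first-stage problem with the cuts $\ell_1,\dots,\ell_{k-1}$. This is clear for $k=1$. For $k\ge2$, the cut $\ell_{k-1}$ bounds the objective on the box by

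$$
\beta\eta+\min\{0,\ 2h_{k-1}(\eta^k-\eta)\}\le\beta\eta^k .
$$

At $(y^k,\eta^k)$ we have $\ell_{k-1}=0$. For $1\le j\le k-2$, one of $j$ and $j-1$ is an index $i\le k-3$ with $i\not\equiv k$, because $R\ge4$. Since $z_i\ge4z_{k-2}\ge2\eta^k$, we get $\ell_j\ge0$. So the bound is attained.

By Lemma 5.3 and induction, there is a run with $\vartheta^{k-1}=\beta\eta^k>0=\vartheta$ for all $k$.

*(b)* By (4.1), condition (5.7) holds with $\varepsilon_k=\frac12(k+2)^{-c}$. If (4.2) fails, there is $a>0$ such that $\log\gamma_k\ge k^a$ for all large $k$. Take $H>1/a$ and $\beta=0$.

Enumerate the nonnegative integer vectors of length $H$ as $\nu_{-1}=0,\nu_0,\nu_1,\dots$, in order of nondecreasing coordinate sum $|\nu_j|$. All vectors whose coordinates are smaller than $|\nu_j|/H$ precede $\nu_j$, so $|\nu_j|\le H(j+1)^{1/H}$. Put

$$
z_{j,l}=\Big(\frac{\varepsilon_j}{8H}\Big)^{\nu_{j,l}}\quad(1\le l\le H),\qquad\mu_j=\min_lz_{j,l},
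$$

and let block $j$ of $\omega_j$ be $z_j$.

If $i<j$, some coordinate $l$ satisfies $\nu_{j,l}\ge\nu_{i,l}+1$. Since $\varepsilon_j\le\varepsilon_i$, this coordinate satisfies

$$
z_{i,l}/z_{j,l}\ge8H/\varepsilon_j.\tag{5.9}
$$

Moreover, $\log(1/\mu_j)=O(j^{1/H}\log j)=o(j^a)$. Hence we may take

$$
M=\inf_{j\ge1}\tfrac14\gamma_{j-1}\min\{\mu_j,\mu_{j-1}\}>0 .
$$

Let $y^k$ vanish on block $k$, and let each of its other blocks equal $(\mu_{k-1}/z_{k-1,l})_l$. This vector lies in $[0,1]^H$ and has an entry equal to 1. Put $\eta^k=2H\mu_{k-1}/\varepsilon_{k-1}$, which is at most $1/4$ because $\nu_{k-1}\ne0$.

We have $\omega_{k-1}^\top y^k=H\mu_{k-1}=\varepsilon_{k-1}\eta^k/2$. Using (5.9) with $j=k-1$, and the entry equal to 1, we also have

$$
\omega_i^\top y^k\ge\max\{4\eta^k,\mu_i\}\qquad\text{for }0\le i\le k-2,\ i\not\equiv k.\tag{5.10}
$$

So (i)–(iii) hold. For $1\le j<k$, one of $j$ and $j-1$ is an index $i$ as in (5.10). Therefore

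$$
\ell_j(y^k,\eta^k)\ge h_j(\omega_i^\top y^k-2\eta^k)\ge\tfrac12h_j\,\omega_i^\top y^k\ge\tfrac14\gamma_{j-1}\mu_i\ge M .
$$

Thus $(y^k,\eta^k)$ maximizes $\min\{M,\ell_1,\dots,\ell_{k-1}\}$. By Lemma 5.3 and induction, there is a run with $\vartheta^k=M>0=\vartheta$ for all $k$.

Finally, $\gamma_k=\exp(k^a)$ satisfies (4.1) with $q=1$ and $c$ large enough. We may then take $R=4$, which gives $m=4H+2$. $\square$
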